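\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large
Critical Friction for the Skorokhod Reflection Problem on Large Networks and Optimal Reinsurance Networks

\vspace{1em}
\normalsize
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Skorokhod problem in the orthant with reflection matrix $I-(1+\alpha)P$, where $P$ is doubly stochastic with bounded degree and $\alpha>0$ is a friction. The inputs are independent copies of a compound Poisson risk process with positive safety loading and claims of tail index $\beta\in(1,\infty]$. The classical spectral radius condition fails for every $\alpha>0$. We show that on large transitive networks, apart from a boundary case, survival with bounded capital per firm is decided by comparing $\beta$ with the growth exponent of the cascade caused by a single claim. On an infinite Cayley graph this gives a critical friction, determined by the asymptotic R\'enyi entropy of order $\beta$ of the random walk. Below it, the minimal solution exists for all time if the initial capital is large. Above it, no solution exists on any time interval. For symmetric irreducible walks, the critical friction is positive exactly when the group is non-amenable. We also find the largest critical friction of finite networks with $d$ reinsurers per firm. It is attained by Kautz digraphs and, among regular graphs, by non-bipartite Ramanujan graphs and random regular graphs. For these networks we compute the decay exponent of the ruin probability below the critical friction.
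\end{abstract}

\section{Introduction}

Let $V$ be a finite or countable set with $n\le\infty$ elements, and fix an integer $d$. By a \emph{network} we mean a doubly stochastic matrix $P=(P_{ij})_{i,j\in V}$ with zero diagonal and at most $d$ non-zero entries in each row and column. Given $\alpha>0$, put $a=1+\alpha$ and $Q=(q_{ij})=aP$. We consider the system
\begin{align}
X^i_t&=x+ct-Z^i_t+L^i_t-\sum_{j\ne i}q_{ij}L^j_t,\qquad i\in V,\label{eq:X}\\
L^i_t&=\sup_{s\le t}\Big(x+cs-Z^i_s-\sum_{j\ne i}q_{ij}L^j_s\Big)_-,\qquad i\in V.\label{eq:L}
\end{align}
Here $x>0$, and the $Z^i$ are independent compound Poisson processes with intensity $\lambda>0$ and jumps distributed as $Y>0$. We assume throughout that
\begin{equation}\label{eq:ass}
\beta:=\lim_{y\to\infty}\frac{-\log\bP(Y>y)}{\log y}\ \text{ exists in }(1,\infty],\qquad\text{and}\qquad c>\lambda\E Y.
\end{equation}
Bounded, exponential and lognormal jumps all have $\beta=\infty$.

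Iterating the right side of \eqref{eq:L} from $L=0$ produces an increasing sequence, whose limit $L$ is the least $[0,\infty]^V$-valued solution of \eqref{eq:L}. Set
\[
\tau^*=\inf\{t\ge0: L^i_t=\infty\text{ for some }i\in V\}.
\]
The right limits $L_{t+}$ again solve \eqref{eq:L}. They give the minimal c\`adl\`ag solution on $[0,\tau^*)$, and no finite solution exists on a longer interval. For $n<\infty$, $\tau^*$ is therefore the maximal stopping time of Baker and Chatterjee \cite{BC}. They show that the solution continues through a jump at time $t$ exactly when $X_{t-}-\Delta Z_t$ belongs to the dual $C^*$ of the cone
\[
C=\{u\in\R^n:u\ge0,\ u^\top(I-Q)\le0\}.
\]

\medskip

Following \cite{BC}, think of $X^i$ as the reserve of an insurance firm. When firm $j$ runs a deficit, the firms $i$ with $P_{ij}>0$ make it good, and together they pay $1+\alpha$ for each unit that $j$ receives. These payments may cause further deficits, and $\tau^*$ is the time at which the agreement can no longer be honoured. Simulations of two firms in \cite{BC} suggest that such an agreement helps when the friction $\alpha$ is small and can hurt when it is large.

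We prove that for many firms this becomes a sharp transition, and we locate it. On one side, a fixed capital per firm keeps \emph{every} firm solvent \emph{forever} with probability tending to one. On the other side, the agreement fails at once, whatever the capital. Theorem \ref{thm:main} gives the criterion for homogeneous networks, and Theorem \ref{thm:group} evaluates it on every infinite group. In Section \ref{sec:app} we identify the finite networks that tolerate the most friction.

\section{Main Results}

What replaces the condition $\rho(Q)<1$ on a large network? That condition on the spectral radius gives global solutions in finite dimension \cite{HR,Rei}, and it is also assumed in the infinite-dimensional theory of \cite{CPW}. In our setting $Q$ has spectral radius $a>1$ on both $\ell^1$ and $\ell^\infty$. In this regime, \cite{BC} describes the breakdown of finite systems with jumps, \cite{BHJ} describes it for driftless Brownian systems and their mean-field limit, and \cite{IB} computes a transform of the survival probability of two firms. We know of no earlier result for large sparse networks.

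\medskip

A \emph{family} is either one infinite network or a sequence of finite networks with $n\to\infty$. The parameters $d,\alpha,c,\lambda$ and the law of $Y$ are held fixed.
\begin{itemize}
\item The family is \emph{viable} if, for all sufficiently large $x$, we have $\tau^*=\infty$ almost surely (infinite case) or $\bP(\tau^*<\infty)\to0$ (finite case).
\item The family \emph{collapses} if, for every $x$, we have $\tau^*=0$ almost surely (infinite case) or $\tau^*\to0$ in probability (finite case).
\end{itemize}
A \emph{Cayley network} has $P_{ij}=\mu(i^{-1}j)$, where $V=\Gamma$ is a countably infinite group with identity $o$, and $\mu$ is a finitely supported probability measure on $\Gamma\setminus\{o\}$. A network is \emph{homogeneous} if it is a Cayley network, or if it is finite and the permutations preserving $P$ act transitively on $V$.

Inequalities and positive parts of vectors are taken coordinatewise, scalars are identified with constant vectors, and $e_j$ is the $j$th unit vector. A vector of debts $y\in[0,\infty)^V$ is \emph{covered by capital $w$} if
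\[
y+(Q-I)\ell\le w\quad\text{for some }\ell\in[0,\infty)^V.
\]
For $n<\infty$, Farkas's lemma shows that this means $w-y\in C^*$, as in \cite[Theorem 1]{BC}. When $w=1$ we just say that $y$ is \emph{covered}. Let $\Lambda(y)\in[0,\infty]^V$ be the least solution of
\begin{equation}\label{eq:static}
\ell=(y+Q\ell-1)_+.
\end{equation}
Then $y$ is covered if and only if all coordinates of $\Lambda(y)$ are finite.

In a homogeneous network, let $N(h)$ be the number of firms that need help after a single claim of size $h$. That is, $N(h)$ is the number of non-zero coordinates of $\Lambda(he_j)$ if $he_j$ is covered, and $N(h)=n$ otherwise. The \emph{cascade exponent} of a homogeneous family is
\[
\kappa=\inf\big\{p\ge1:\ \sup N(h)/h^p<\infty\big\}\in[1,\infty],
\]
where the supremum runs over all $h\ge1$ and all members of the family. For $n<\infty$, the largest $h$ for which $he_j$ is covered is
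\[
H=\min_{u\in C\setminus\{0\}}\|u\|_1/\|u\|_\infty .
\]

\begin{theorem}\label{thm:main}
Consider a family of homogeneous networks, and assume \eqref{eq:ass}.
\begin{enumerate}[label=(\roman*)]
\item If $\beta>\kappa$, the family is viable. In the finite case $H\ge n^{1/\kappa-o(1)}$, and for every sufficiently large fixed $x$,
\[
\bP(\tau^*<\infty)=n\,H^{-\beta+o(1)}.
\]
\item If $\beta<\kappa$, the family collapses (in the finite case, along a subsequence).
\end{enumerate}
\end{theorem}

When $\beta=\infty$, a formula such as the one in (i) means decay faster than every power of $n$. For a Cayley network and $1\le p\le\infty$, let
\[
r_p=\lim_{k\to\infty}\|\mu^{*k}\|_p^{1/k}.
\]
For $1<p<\infty$, the number $\frac{p}{1-p}\log r_p$ is the asymptotic R\'enyi entropy of order $p$, introduced by Golubeva, Pan and Tamuz \cite{GPT}.

\begin{theorem}\label{thm:group}
Assume \eqref{eq:ass}. A Cayley network is viable if $(1+\alpha)r_\beta<1$, and it collapses if $(1+\alpha)r_\beta>1$. Its critical friction is therefore
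\[
\alpha_c=\frac1{r_\beta}-1 .
\]
\end{theorem}

Since $r_1=1$, the classical condition $\rho(Q)<1$ corresponds formally to $\beta=1$. For reciprocal agreements we can say more.

\begin{corollary}\label{cor}
Suppose that $\mu$ is symmetric and that its support generates $\Gamma$. Let $\varrho$ be the norm of $P$ on $\ell^2(\Gamma)$.
\begin{enumerate}[label=(\roman*)]
\item $\alpha_c>0$ if and only if $\Gamma$ is non-amenable.
\item If $\beta>2$, the network is viable when $(1+\alpha)\varrho\le1$ and collapses otherwise.
\end{enumerate}
\end{corollary}

\begin{remark}
The number $r_p$ need not be the spectral radius of $P$ on $\ell^p$. If $\mu$ is uniform on $d\ge2$ free generators of a subsemigroup, then $r_p=d^{-1+1/p}$. Such subsemigroups exist in some amenable groups, such as the lamplighter group, where $Q$ has spectral radius $a>1$ on every $\ell^p$. A contraction argument in $\ell^p$ therefore cannot give Theorem \ref{thm:group}.
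\end{remark}

\begin{remark}
For $\alpha=0$, equation \eqref{eq:static} defines the odometer of the divisible sandpile. On an infinite transitive graph, i.i.d.\ masses then stabilize if their mean is below one and explode if it is above one \cite{LMPU}, so the tail plays no further role. On non-transitive graphs heavy tails can matter \cite{BPS}. We borrow the least action principle and the use of mass balance from that theory.
\end{remark}

We do not treat the boundary cases $\beta=\kappa$ and $ar_\beta=1$ in general.

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\mu^{*2k}(o)=\|\mu^{*k}\|_2^2$ and $\mu^{*2k}(o)^{1/2k}\to\varrho$. Hence $r_p=\varrho$ for $p\ge2$. For $1<p<2$, H\"older's inequality gives $\varrho\le r_p\le\varrho^{2-2/p}$. By Kesten's theorem \cite{Kes}, $\varrho<1$ exactly when $\Gamma$ is non-amenable. This proves (i), and also (ii) when $a\varrho\ne1$.

Suppose $a\varrho=1$, so that $\Gamma$ is non-amenable. By a theorem of Guivarc'h \cite[Theorem 7.8]{Woe}, an irreducible walk on a non-amenable group satisfies $G:=\sum_k\varrho^{-k}\mu^{*k}(o)<\infty$. Take $y=he_o$, and let $\ell$ be any iterate of the right side of \eqref{eq:static} started from $0$. Then $\ell$ has finite support, $\ell_o\le hG$, and $\ell\le(he_o+Q\ell-1)_+$. Taking the inner product with $\ell$ gives
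\[
\|\ell\|_2^2\le h\ell_o+\langle\ell,Q\ell\rangle-\|\ell\|_1\le Gh^2+\|\ell\|_2^2-\|\ell\|_1 .
\]
Thus $\|\Lambda(he_o)\|_1\le Gh^2$. Lemma \ref{lem:basic}(c) below yields $\kappa\le2<\beta$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Cascades from a Single Claim}

This section collects estimates on \eqref{eq:static} and deduces a condition for collapse. Homogeneity is not assumed. Since $\Lambda(y)$ is the increasing limit of the iterates from $0$, we have the least action principle
\begin{equation}\label{eq:lap}
\ell\in[0,\infty]^V\ \text{ and }\ y+Q\ell\le\ell+1\quad\Longrightarrow\quad\Lambda(y)\le\ell .
\end{equation}
Write $W_j(h)=\|\Lambda(he_j)\|_1$. Put $w_k=\frac1{(k+1)(k+2)}$, so that $\sum_{k\ge0}w_k=1$.

\begin{lemma}\label{lem:basic}
Let $y,y'\in[0,\infty)^V$.
\begin{enumerate}[label=(\alph*)]
\item $\Lambda(y+y')\ge\Lambda(y)+\Lambda(y')$.
\item $\Lambda(y)\ge(y-1)_++\Lambda\big(Q(y-1)_+\big)$.
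\item Suppose $y$ and $\ell=\Lambda(y)$ are summable. Then $y+(Q-I)\ell=\min(y+Q\ell,1)$, and the coordinates of this vector sum to $\|y\|_1+\alpha\|\ell\|_1\le n$. In a homogeneous network, $N(h)\le h+\alpha W_j(h)$.
\item $\Lambda(y)\le\sum_{0\le k<k_*}(Q^ky-w_k)_+$, where $k_*\le\infty$ is the first $k$ with $Q^ky\le w_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by induction along the iterates, because $(s+s'-1)_+\ge(s-1)_++(s'-1)_+$ for $s,s'\ge0$.

For (b), let $z=(y-1)_+$ and $\ell=\Lambda(y)-z\ge0$. Then $Qz+Q\ell\le\Lambda(y)+1-y\le\ell+1$, and \eqref{eq:lap} applies.

The identity in (c) restates \eqref{eq:static}, and the sum follows because the columns of $Q$ sum to $a$. The vector equals $1$ wherever $\ell>0$. This gives the bound on $N(h)$, which is trivial if $W_j(h)=\infty$.

For (d), put $y^0=y$, $z^k=(y^k-w_k)_+$ and $y^{k+1}=Qz^k$. Then $y^k\le Q^ky$, and $z^k=0$ for $k\ge k_*$. The vector $\ell=\sum_kz^k$ satisfies $y+Q\ell=\sum_ky^k\le\ell+1$, so \eqref{eq:lap} applies.
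\end{proof}

\begin{lemma}\label{lem:growth}
Let $1\le p\le\infty$ and $k\ge1$, and suppose $\|Q^ke_j\|_p\ge3/2$ for all $j$. There is $h_0=h_0(a,d,k)$ such that $W_j(h)\ge(h/h_0)^p$ for all $j$ and all $h>h_0$. For $p=\infty$ this means $W_j(h)=\infty$.
\end{lemma}

\begin{proof}
Let $g=a+\dots+a^k$ and $h_0=2(g+2)d^k$. Put $y^0=he_j$ and $y^{s+1}=Q(y^s-1)_+$. The rows of $Q$ sum to $a$, so $y^k\ge hQ^ke_j-g$. Set $h_i=y^k_i\ind\{y_i^k\ge2\}$. Parts (a) and (b) of Lemma \ref{lem:basic} give
\begin{equation}\label{eq:rec}
W_j(h)\ge h-1+\sum_iW_i(h_i).
\end{equation}
The vector $Q^ke_j$ has at most $d^k$ non-zero entries. Hence, for $h>h_0$,
\[
\|(h_i)_i\|_p\ge\tfrac32h-(g+2)d^k\ge h.
\]

Let $p<\infty$. We prove $W_j(h)\ge(h/h_0)^p$ for all $j$ and all $h\ge2$. This is clear if $W_j(h)=\infty$. It is also clear if $h\le h_0$, because $W_j(h)\ge1$. For the other cases, use induction on $\lfloor W_j(h)\rfloor$. By \eqref{eq:rec}, each $W_i(h_i)$ is at most $W_j(h)-1$, and each $h_i$ is zero or at least $2$. Therefore
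\[
W_j(h)\ge\sum_i(h_i/h_0)^p\ge(h/h_0)^p.
\]
If $p=\infty$, the hypothesis holds for every finite exponent, and we let that exponent tend to infinity.
\end{proof}

For fixed $x,t>0$, let $\pi(h)=\bP\big(Z^j_t\ge(x+ct)h\big)$. This is positive for every $h$, and it is at least $(1-\ee^{-\lambda t})\bP(Y>(x+ct)h)$. Consequently, if $\beta<p<\infty$,
\begin{equation}\label{eq:pi}
\inf_{h\ge1}h^p\pi(h)>0\qquad\text{and}\qquad\lim_{h\to\infty}h^p\pi(h)=\infty.
\end{equation}

\begin{lemma}\label{lem:ruin}
Let $P$ be a finite network or a Cayley network. If $\pi(h)\min_jW_j(h)>2/\alpha$, then $\bP(\tau^*>t)\le4/(n\pi(h))$. For $n=\infty$ the right side is zero.
\end{lemma}

\begin{proof}
Put $y=Z_t/(x+ct)$ and $\ell=\Lambda(y)$. If $\tau^*>t$, then $X_t\ge0$ shows that $y$ is covered. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:super}
\ell\ge\sum_j\ind\{y_j\ge h\}\,\Lambda(he_j).
\end{equation}
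If $n<\infty$ and $y$ is covered, then $\|\ell\|_1\le n/\alpha$. By \eqref{eq:super}, fewer than $n\pi(h)/2$ of the $y_j$ are then at least $h$. Chebyshev's inequality gives the claim.

On a Cayley network, the event that $y$ is covered is translation invariant, so it has probability $0$ or $1$. Suppose the latter. Then $\ell$ is a finite stationary field with $P\ell\le(\ell+1)/a$. For $m>0$ we have $P(\ell\wedge m)\le(P\ell)\wedge m$, and stationarity gives
\[
\E\Big[\ell_o\wedge m-\frac{\ell_o+1}{a}\wedge m\Big]\le0 .
\]
The integrand is at least $-1$ and tends to $(\alpha\ell_o-1)/a$ as $m\to\infty$. Fatou's lemma yields $\E\ell_o\le1/\alpha$. On the other hand $\Lambda(he_j)_o=\Lambda(he_o)_{j^{-1}}$, so \eqref{eq:super} gives $\E\ell_o\ge\pi(h)W_o(h)>2/\alpha$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:collapse}
Consider a Cayley network, or any family of finite networks. Suppose there is $k\ge1$ such that $\|Q^ke_j\|_\beta\ge2$ for all $j$ and all members of the family. Then the family collapses.
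\end{proposition}

\begin{proof}
If $\beta<\infty$, H\"older's inequality gives $\|Q^ke_j\|_p\ge2d^{-k(1/\beta-1/p)}\ge3/2$ for some finite $p>\beta$. By Lemma \ref{lem:growth} and \eqref{eq:pi}, a single value of $h$ satisfies the hypothesis of Lemma \ref{lem:ruin} for the whole family. If $\beta=\infty$, the same holds because $W_j(h)=\infty$ for $h>h_0$. Since $x$ and $t$ were arbitrary, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The main task is to show that independent claims can be covered together when each can be covered alone. We first spread each claim by its own cascade. Where too many cascades overlap, some debt remains. We spread it again on a much larger scale, and repeat. This is a multiscale argument for sparse defects, in the spirit of \cite{Gac}.

The following concentration bound combines the symmetric polynomial method of \cite{SSS} with the colouring method of \cite{Jan}.

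\begin{lemma}\label{lem:conc}
Let $\chi,u\ge1$ be integers and let $w>0$. Let $\Sigma$ be a finite sum of random variables $\xi_j\in[0,w/(\chi u)]$ that can be split into $\chi$ classes, each consisting of independent variables. Then
\[
\E(\Sigma-w)_+\le\E\Sigma\,\big(\ee\chi\,\E\Sigma/w\big)^u .
\]
\end{lemma}

\begin{proof}
Rescale so that $w=\chi u$. Let $\Sigma'$ be the sum over one class. We claim that
\[
(\Sigma'-u)_+\le\sum_{|J|=u+1}\prod_{j\in J}\xi_j,
\]
where $J$ runs over subsets of the class. The right side minus the left is concave in each variable, so it suffices to check $\xi_j\in\{0,1\}$. There the claim reads $(s-u)_+\le\binom{s}{u+1}$, which holds for all integers $s\ge0$. Hence $\E(\Sigma'-u)_+\le(\E\Sigma')^{u+1}/(u+1)!$. Now sum over the classes and use $u!\ge(u/\ee)^u$.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $1\le p<b<\infty$, $K\ge1$ and $1\le H_0\le\infty$. Suppose that, for every finite $h\in[1,H_0]$, all the vectors $he_j$ are covered, and the matrix $T_h$ with columns $\Lambda(he_j)$ has at most $Kh^p$ non-zero entries in each row and column.

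There is $\eps=\eps(p,b,K,d)>0$ with the following property. Let $D=(D_j)$ have independent non-negative coordinates with $\E D_j^b\le\delta\le\eps$. If $H_0=\infty$, then $D$ is almost surely covered by capital $2$. If $n,H_0<\infty$, then for all $\eta\in(0,1)$ and $A>0$,
\begin{equation}\label{eq:fail}
\bP(D\text{ is not covered by capital }2)\le\bP\big(\max_jD_j>H_0^{1-\eta}\big)+\delta nH_0^{-A},
\end{equation}
provided $H_0$ exceeds a constant depending only on $p,b,K,d,\eta,A$.
\end{proposition}

\begin{proof}
Let $S_h=hI+(Q-I)T_h$ and $K_1=1+dK$. By Lemma \ref{lem:basic}(c), the entries of $S_h$ lie in $[0,1]$, and they vanish outside the diagonal and the support of $QT_h$. So $S_h$ has at most $K_1h^p$ non-zero entries in each row and column. The same lemma then bounds the entries of $T_h$ by $K_1h^p/\alpha$. For every $y\in[0,\infty)^V$,
\begin{equation}\label{eq:move}
y+(Q-I)\,h^{-1}T_hy=h^{-1}S_hy .
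\end{equation}
In words, the transfers $h^{-1}T_hy$ replace the debts $y$ by the debts $h^{-1}S_hy$.

Fix integers $M\ge2^{p+1}$ and $B\ge2$ with $K_1(4M^3)^p\le M^{B-1}$. Put $h_m=m^42^m$. Choose $m_0\ge4$ so that, for all $m\ge m_0$,
\begin{equation}\label{eq:m0}
K_1h_m^p\le M^m,\qquad \ee\,2^mM^{(B+1)m}2^{-m^2}\le\tfrac12,\qquad 2^m\ge B^2m^2 .
\end{equation}
Since $b>p$, the constant $K_2=\sum_{m\ge m_0}K_1h_m^p2^{-b(m-m_0)}$ is finite. Set $\eps=1/(2\ee K_2)$ and $\delta'=K_2\delta\le1/(2\ee)$.

Call a random vector $y\ge0$ \emph{$m$-sparse} if the following hold.
\begin{itemize}
\item For all $i$, we have $y_i\le M^m$ and $\E y_i\le\delta'2^{-m^2}$.
\item There are deterministic sets $J_i\subseteq V$ such that $y_i$ is a function of $(D_j)_{j\in J_i}$. Each $J_i$ has at most $M^m$ elements, and each $j$ belongs to $J_i$ for at most $M^m$ indices $i$.
\end{itemize}

\emph{Step 1. Spreading the claims.} Define
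\[
\xi^{m_0}_j=\ind\{1<D_j\le2^{m_0}\},\qquad \xi^m_j=\ind\{2^{m-1}<D_j\le2^m\}\quad(m>m_0).
\]
Then $D\le1+\sum_m2^m\xi^m$ and $\E\xi^m_j\le\delta2^{-b(m-m_0)}$. If $h_m\le H_0$, then \eqref{eq:move} shows that the transfers $\ell^{m,0}=m^{-4}T_{h_m}\xi^m$ replace $2^m\xi^m$ by $m^{-4}S_{h_m}\xi^m$. Each coordinate of the latter is a sum of at most $M^m$ independent terms in $[0,m^{-4}]$, and has mean at most $m^{-4}\delta'$. Lemma \ref{lem:conc} with $\chi=1$, $w=m^{-2}$ and $u=m^2$ shows that
\[
y^{m,0}=\big(m^{-4}S_{h_m}\xi^m-m^{-2}\big)_+
\]
has coordinates of mean at most $\delta'2^{-m^2}$. It is therefore $m$-sparse, with $J_i$ the support of the $i$th row of $S_{h_m}$.

\medskip

\emph{Step 2. Spreading what remains.} Let $y$ be $m$-sparse with $m\ge m_0$, and suppose that $h=(4M^3)^m\le H_0$. We claim that
\[
y'=\big(h^{-1}S_hy-2^{-m}\big)_+
\]
is $Bm$-sparse. The matrix $S_h$ has at most $M^{(B-1)m}$ non-zero entries in each row and column. This gives $y'\le M^{Bm}$. It also gives the second condition, with $J_i'$ the union of the $J_j$ for which $(S_h)_{ij}>0$.

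Each $J_j$ meets fewer than $M^{2m}$ of the other sets. A greedy colouring therefore splits $V$ into $\chi=M^{2m}$ classes, within each of which the $J_j$ are disjoint and the $y_j$ are independent. Take $w=2^{-m}$ and $u=2^m$. The terms of $\Sigma=(h^{-1}S_hy)_i$ are at most $M^m/h=w/(\chi u)$, and $\E\Sigma\le M^{(B-1)m}\delta'2^{-m^2}$. By \eqref{eq:m0}, we have $\E\Sigma\le\delta'$ and $\ee\chi\E\Sigma/w\le1/2$. Lemma \ref{lem:conc} now gives
\[
\E y_i'\le\delta'2^{-2^m}\le\delta'2^{-(Bm)^2},
\]
which proves the claim.

\medskip

\emph{Step 3. Adding up.} Starting from $y^{m,0}$, repeat Step 2 for as long as it applies. We obtain $B^sm$-sparse vectors $y^{m,s}$, together with transfers $\ell^{m,s+1}=h^{-1}T_hy^{m,s}$, where $h=(4M^3)^{B^sm}$. By \eqref{eq:move},
\begin{equation}\label{eq:tele}
2^m\xi^m+(Q-I)\sum_{s'=0}^s\ell^{m,s'}\le m^{-2}+\sum_{s'=0}^{s-1}2^{-B^{s'}m}+y^{m,s}.
\end{equation}
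The capital used at all scales together is at most
\begin{equation}\label{eq:budget}
\sum_{m\ge4}\Big(m^{-2}+\sum_{s\ge0}2^{-B^sm}\Big)\le\frac13+\frac14<1 .
\end{equation}

Suppose $H_0=\infty$, and fix $i$. We have $\sum_m\bP(\ell_i^{m,0}\ne0)\le\delta'$, so almost surely only finitely many of the $\ell_i^{m,0}$ are non-zero. With $k=B^sm$, we also have
\[
\E\ell_i^{m,s+1}\le\alpha^{-1}K_1^2(4M^3)^{2pk}2^{-k^2}.
\]
Each $k$ arises from at most $k$ pairs $(m,s)$, so these means are summable. Thus $\ell=\sum_{m,s}\ell^{m,s}$ is almost surely finite in every coordinate. Likewise $y_i^{m,s}\to0$ almost surely as $s\to\infty$. Let $s\to\infty$ in \eqref{eq:tele} and sum over $m$. By \eqref{eq:budget}, we get $D+(Q-I)\ell\le2$.

Now suppose $n,H_0<\infty$, and let $m_1=\lceil(1-\eta)\log_2H_0\rceil$. For large $H_0$ we have $m_1\ge m_0$ and $h_{m_1}\le H_0$. If $\max_jD_j\le H_0^{1-\eta}$, then $\xi^m=0$ for all $m>m_1$. For each $m\in[m_0,m_1]$, the construction stops at the first $s$ for which $k=B^sm$ exceeds $\log H_0/\log(4M^3)$. At that point Markov's inequality gives
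\[
\bP\big(\max_iy_i^{m,s}>2^{-k}\big)\le n\delta'2^{k-k^2}.
\]
For large $H_0$, these probabilities have sum at most $\delta nH_0^{-A}$. If none of the events occurs and $\max_jD_j\le H_0^{1-\eta}$, then \eqref{eq:tele} and \eqref{eq:budget} show that $D$ is covered by capital $2$.
\end{proof}

The next lemma passes from a single round of claims to the infinite time horizon.

\begin{lemma}\label{lem:time}
Let $1<b<\beta$ and $\eps>0$. For all sufficiently large $x$, there are random vectors $D^0,D^1,\dots$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $D^k$ has i.i.d.\ non-negative coordinates. Neither their law nor the lower bound on $x$ depends on the network.
\item $\sum_k\E(D_j^k)^b\le\eps$, and $\sum_k\E(D_j^k)^{b'}<\infty$ for every $b'\in(1,\beta)$.
\item If every $D^k$ is covered by capital $2$, then $\tau^*=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
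Let $v=c-\lambda\E Y>0$ and $U_t=Z_t-\lambda t\,\E Y$. Put $t_k=(2^k-1)x/v$, $x_k=2^{k-1}x$, and
\[
D^k_j=\frac2{x_k}\sup_{t_k\le t\le t_{k+1}}\big(U^j_t-U^j_{t_k}\big).
\]
For $1<b'<\beta$, the Burkholder--Davis--Gundy and Rosenthal inequalities give $\E\sup_{s\le t}|U^j_s|^{b'}=O(t+t^{b'/2})$. Since $t_{k+1}-t_k=2x_k/v$, we get $\E(D_j^k)^{b'}=O\big(x_k^{1-b'}+x_k^{-b'/2}\big)$. This proves (a) and (b).

Suppose that $D^k+(Q-I)\ell^k\le2$ for all $k$, with $\ell^k$ finite and non-negative. For $t_k\le t<t_{k+1}$, set $\widetilde L_t=\sum_{m\le k}x_m\ell^m/2$. For such $t$ we have $x+vt\ge\sum_{m\le k}x_m$ and $U_t\le\sum_{m\le k}x_mD^m/2$. Therefore
\[
x+ct-Z_t+(I-Q)\widetilde L_t\ge\sum_{m\le k}\frac{x_m}2\big(2-D^m-(Q-I)\ell^m\big)\ge0 .
\]
As $\widetilde L$ is non-negative and non-decreasing, it dominates every iterate of \eqref{eq:L}, path by path. Hence $L\le\widetilde L<\infty$.
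\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Choose $\kappa<p<b<\beta$, and $K$ such that $N(h)\le Kh^p$ for $h\ge1$. When $he_j$ is covered, every row of $T_h$ has $N(h)$ non-zero entries, like every column. This follows from double counting in the finite case, and from $(T_h)_{ij}=\Lambda(he_o)_{j^{-1}i}$ in the Cayley case. Take $\eps$ from Proposition \ref{prop:cover}, and then $x$ as in Lemma \ref{lem:time}.

On a Cayley network, $N(h)<\infty$ implies that every $he_j$ is covered. So Proposition \ref{prop:cover} applies with $H_0=\infty$, and $\tau^*=\infty$ almost surely.

In the finite case, $he_j$ is covered whenever $N(h)<n$. The definition of $\kappa$ then gives $H\ge n^{1/\kappa-o(1)}$. Apply \eqref{eq:fail} with $H_0=H$ to each $D^k$, and use Markov's inequality. For every $b'\in(1,\beta)$ and all large $n$,
\begin{equation}\label{eq:upper}
\bP(\tau^*<\infty)\le nH_0^{-(1-\eta)b'}\sum_k\E(D_j^k)^{b'}+\eps nH_0^{-A}.
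\end{equation}
Since $\eta$, $b'$ and $A$ are arbitrary and do not affect $x$, this is at most $nH^{-\beta+o(1)}$, which tends to zero. Conversely, one claim larger than $(x+c)H$ during $[0,1]$ forces $\tau^*\le1$. For $\beta<\infty$, this has probability
\begin{equation}\label{eq:lower}
1-\exp\big(-\lambda n\,\bP(Y>(x+c)H)\big)=nH^{-\beta+o(1)}.
\end{equation}

(ii) Choose $\beta<p<\kappa$. There is a sequence of members of the family, and of numbers $h\ge1$, along which $N(h)/h^p\to\infty$. Fix $x,t>0$. We have $W_j(h)\ge(N(h)-h)/\alpha$ and $n\ge N(h)$. By \eqref{eq:pi}, both $\pi(h)W_j(h)$ and $n\pi(h)$ tend to infinity along this sequence. Lemma \ref{lem:ruin} completes the proof.
\end{proof}

\begin{remark}
On a Cayley network with $\beta>\kappa$, we have $\tau^*>0$ almost surely for \emph{every} $x>0$. Indeed, Proposition \ref{prop:cover} applies to $D=2Z_t/x$ when $t$ is small, and the resulting transfers, multiplied by $x/2$, dominate $L$ on $[0,t]$.
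\end{remark}

\section{Proof of Theorem \ref{thm:group}}

It remains to relate the cascade exponent to the random walk.

\begin{proof}
Non-negative functions on a group satisfy $\|f*g\|_p\ge\|f\|_p\|g\|_p$. By Fekete's lemma, the limit $r_p$ exists and equals $\sup_k\|\mu^{*k}\|_p^{1/k}$. Also $\|Q^ke_j\|_p=a^k\|\mu^{*k}\|_p$ for every $j$.

If $ar_\beta>1$, then $\|Q^ke_j\|_\beta\ge2$ for some $k$, and the network collapses by Proposition \ref{prop:collapse}.

Suppose $ar_\beta<1$. The support of $\mu^{*k}$ has at most $d^k$ points, so $r_p\le d^{1/p-1/\beta}r_\beta$ for $p<\beta$. Hence $ar_p<1$ for some $p\in(1,\beta)$. Lemma \ref{lem:basic}(d) and the inequality $(s-w)_+\le w^{1-p}s^p$ give
\[
W_o(h)\le\sum_{k\ge0}w_k^{1-p}\|hQ^ke_o\|_p^p\le h^p\sum_{k\ge0}w_k^{1-p}(ar_p)^{kp}.
\]
The last series converges. By Lemma \ref{lem:basic}(c), $\kappa\le p<\beta$, and Theorem \ref{thm:main}(i) applies.
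\end{proof}

\section{Application to Reinsurance}\label{sec:app}

Without reinsurance, each firm is ruined with a fixed positive probability, so a positive fraction of a large market fails. With a viable agreement, the probability that any firm fails tends to zero. Which agreements remain viable under the most friction, if each firm has at most $d$ reinsurers? We consider two classes of finite networks, without assuming homogeneity.

\medskip

\emph{General agreements.} This class consists of all finite networks with parameter $d\ge2$. Put
\[
r_p=d^{-1+1/p}.
\]
Its \emph{extremal} families are the Kautz networks. The firms are the $n=(d+1)d^{m-1}$ words of length $m$ in $d+1$ letters with no two adjacent letters equal. We set $P_{ij}=1/d$ when $j$ is obtained from $i$ by appending a letter different from the last one and deleting the first letter.

\medskip

\emph{Reciprocal agreements with equal shares.} This class consists of the simple random walks on finite $d$-regular graphs, $d\ge3$. With $q=d-1$, put
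\[
r_p=\frac{q^{1/p}+q^{1-1/p}}d\quad(1\le p\le2),\qquad r_p=\frac{2\sqrt q}d\quad(2\le p\le\infty).
\]
A family in this class is \emph{extremal} if all adjacency eigenvalues except the largest, counted with multiplicity, have modulus at most $2\sqrt q+o(1)$. This holds for non-bipartite Ramanujan graphs \cite{LPS}. By Friedman's theorem \cite{Fri}, it holds with probability tending to one for uniformly random $d$-regular graphs.

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:ass}, and consider either class, with its function $r_p$.
\begin{enumerate}[label=(\roman*)]
\item If $(1+\alpha)r_\beta>1$, every family in the class collapses.
\item If $(1+\alpha)r_\beta<1$, every extremal family is viable. More precisely, let $\kappa\in(1,\beta)$ be the unique solution of $(1+\alpha)r_\kappa=1$. Then, for every sufficiently large fixed $x$,
\[
\bP(\tau^*<\infty)=n^{1-\beta/\kappa+o(1)}.
\]
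\end{enumerate}
\end{theorem}

For reciprocal agreements we compare the graph with the $d$-regular tree by means of non-backtracking walks. The method and estimates of this kind are known (see \cite{LP,Kam}, and \cite{GPT} for the tree). We include a proof of the form we need. Let $\Pi$ be the matrix with all entries equal to $1/n$.

\begin{lemma}\label{lem:tree}
Let $1\le p\le2$ and $k\ge1$. On every finite $d$-regular graph,
\[
\|P^ke_j\|_p\ge\frac{r_p^k}{2(k+1)^2}.
\]
In an extremal family, $\|P^k-\Pi\|_{p\to p}\le2(k+1)r_p^k$ for all large $n$.
\end{lemma}

\begin{proof}
Let $R_k$ be the distance from the root after $k$ steps of the simple random walk on the $d$-regular tree. Put $\zeta=q^{-1+1/p}$, so that $r_p=(q\zeta+\zeta^{-1})/d$. We first show that
\begin{equation}\label{eq:tree}
r_p^k/(k+1)\le\E\zeta^{R_k}\le r_p^k .
\end{equation}
The upper bound holds because $R$ stochastically dominates the walk on $\mathbb Z$ that steps up with probability $q/d$. Summing over non-negative paths shows that $\E\zeta^{R_k}/r_p^k$ is at least the probability that a walk with upward probability $q\zeta/(dr_p)\ge1/2$ stays non-negative for $k$ steps. That probability is at least $2^{-k}\binom{k}{\lfloor k/2\rfloor}\ge1/(k+1)$.

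Given $R_k=s$, the walk on the tree is uniform on a sphere with at most $2q^s$ points. So its law has $\ell^p$ norm at least
\[
\tfrac12\max_{s\le k}\bP(R_k=s)\zeta^s\ge\frac{\E\zeta^{R_k}}{2(k+1)}.
\]
The vector $P^ke_j$ is the image of this law under a covering map, and merging atoms cannot decrease the $\ell^p$ norm. This proves the first claim.

Let $P_{(s)}$ be the transition matrix of $s$ non-backtracking steps, with $P_{(0)}=I$. Then $P^k=\sum_{s\le k}\bP(R_k=s)P_{(s)}$. For $s\ge1$, the matrix $dq^{s-1}P_{(s)}$ is the polynomial $F_s$ of the adjacency matrix defined by
\[
F_s(2\sqrt q\cos\phi)=q^{s/2}\,\frac{\sin((s+1)\phi)-q^{-1}\sin((s-1)\phi)}{\sin\phi}.
\]
On $[-2\sqrt q,2\sqrt q]$ we have $|F_s|<2(s+1)q^{s/2}$. By continuity, an extremal family therefore satisfies $\|P_{(s)}-\Pi\|_{2\to2}\le2(s+1)q^{-s/2}$ for all $s\le k$ and large $n$. Also $\|P_{(s)}-\Pi\|_{1\to1}\le2$. Riesz--Thorin interpolation gives $\|P_{(s)}-\Pi\|_{p\to p}\le2(s+1)\zeta^s$, and \eqref{eq:tree} finishes the proof.
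\end{proof}

The next lemma is deterministic. It shows that $C^*$ contains a large $\ell^p$ ball around the constant vector $1$.

\begin{lemma}\label{lem:ball}
Consider an extremal family of reciprocal agreements, and let $1<p\le2$ satisfy $ar_p<1$. There is $\eps_p>0$ such that, for large $n$, every $y\ge0$ with $\sum_jy_j^p\le\eps_pn$ is covered.
\end{lemma}

\begin{proof}
Write $\|f\|=n^{-1/p}\|f\|_p$. By Lemma \ref{lem:tree}, we can fix $k$ so that $a^k\|P^k-\Pi\|_{p\to p}\le1/2$ for large $n$. Every iterate $\ell$ of \eqref{eq:static} started from $0$ satisfies $\ell\le(y+Q\ell-1)_+$. Hence $\ell\le Q^k\ell+\sum_{s<k}Q^sy$. Since $(s-1)_+\le s^p$, we also have $\|\Pi\ell\|\le\|y+Q\ell\|^p$. With $K=2\sum_{s<k}a^s$, these bounds give
\begin{equation}\label{eq:boot}
\|\ell\|\le K\|y\|+2a^k\big(\|y\|+a\|\ell\|\big)^p .
\end{equation}
Suppose one iterate has norm at most $2K\|y\|$. The next then has norm at most $(1+2aK)\|y\|$. By \eqref{eq:boot}, its norm is in fact at most $K\|y\|+O(\|y\|^p)$. This is at most $2K\|y\|$ once $\|y\|$ is below a constant depending only on $a,k,p$. By induction the iterates stay bounded, so $y$ is covered.
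\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We first note that, in either class and for $1\le p\le\infty$,
\begin{equation}\label{eq:class}
ar_p>1\ \Longrightarrow\ \text{for some }k,\ \|Q^ke_j\|_p\ge2\text{ for all }j\text{ and all networks in the class.}
\end{equation}
For general agreements, $P^ke_j$ is a probability vector with at most $d^k$ non-zero entries, so its norm is at least $r_p^k$. For reciprocal agreements, use Lemma \ref{lem:tree}, together with $\|P^{2k}e_j\|_p\ge(P^{2k})_{jj}=\|P^ke_j\|_2^2$ when $p>2$. Part (i) now follows from Proposition \ref{prop:collapse}. We turn to (ii).

\medskip

\emph{Lower bound.} We may assume $\beta<\infty$. Let $1<p<\kappa$, so that $ar_p>1$. By \eqref{eq:class} and Lemmas \ref{lem:growth} and \ref{lem:basic}(c), the vector $he_j$ is not covered once $h$ exceeds a constant multiple of $n^{1/p}$. Arguing as in \eqref{eq:lower} and letting $p\uparrow\kappa$, we obtain $\bP(\tau^*\le1)\ge n^{1-\beta/\kappa-o(1)}$.

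\medskip

\emph{Upper bound for Kautz networks.} Here $a/d=d^{-1/\kappa}$. For $k\le m$, distinct paths of length $k$ from a given word end at distinct words. So the non-zero entries of $Q^k$ equal $d^{-k/\kappa}$. Let
\[
H_0=w_md^{m/\kappa}=n^{1/\kappa-o(1)}.
\]
For $1\le h\le H_0$, the index $k_*$ of Lemma \ref{lem:basic}(d) for $y=he_j$ lies in $[1,m]$ and does not depend on $j$. Thus $he_j$ is covered, and $T_h$ has at most $\sum_{k<k_*}d^k\le d^{k_*}$ non-zero entries in each row and column. The minimality of $k_*$ gives $h>w_{k_*-1}d^{(k_*-1)/\kappa}$, so $d^{k_*}=O(h^p)$ for every $p>\kappa$. Proposition \ref{prop:cover} therefore applies with $\kappa<p<b<\beta$. The bound \eqref{eq:upper} follows as before, and gives the result.

\medskip

\emph{Upper bound for reciprocal agreements.} Here $\kappa<\min(\beta,2)$. Fix $b$ strictly between these two numbers. Put $\eps=\eps_b/(4\ee)$, and take $x$ as in Lemma \ref{lem:time}. Let $D$ have independent non-negative coordinates with $\E D_j^b\le\delta\le\eps$. Given $p\in(\kappa,b)$ and $\eta\in(0,1)$, choose $K\ge1$ with $K^{p-b}\eps\le\eps_p/(4\ee)$. Define
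\[
D'_j=D_j\ind\{D_j\le K\},\qquad D''_j=D_j\ind\{K<D_j\le n^{(1-\eta)/p}\}.
\]
The sums $\Sigma'=\sum_j(D_j')^b$ and $\Sigma''=\sum_j(D_j'')^p$ satisfy
\[
\E\Sigma'\le\delta n\le\frac{\eps_bn}{4\ee},\qquad \E\Sigma''\le K^{p-b}\delta n\le\frac{\eps_pn}{4\ee}.
\]
For large $n$, all their terms are at most $n^{1-\eta}$. Apply Lemma \ref{lem:conc} to $\Sigma'$ with $\chi=1$, $w=\eps_bn/2$ and $u=\lfloor\eps_bn^\eta/2\rfloor$. This gives
\[
\bP(\Sigma'>\eps_bn)\le\E(\Sigma'-w)_+/w\le(2\delta/\eps_b)\,2^{-u}.
\]
The same bound holds for $\Sigma''$, with $\eps_p$ in place of $\eps_b$. Outside these two events, Lemma \ref{lem:ball} shows that $D'$ and $D''$ are both covered, so $D'+D''$ is covered by capital $2$. Thus \eqref{eq:fail} holds for large $n$ with $H_0=n^{1/p}$, and hence so does \eqref{eq:upper}. Since $x$ does not depend on $p$, we may let $p\downarrow\kappa$.
\end{proof}

Under \eqref{eq:ass}, the best critical friction with $d$ reinsurers per firm is therefore
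\[
d^{1-1/\beta}-1 .
\]
For reciprocal agreements with equal shares and $\beta\ge2$, it is
\[
\frac{d}{2\sqrt{d-1}}-1 .
\]
Lighter tails always help in the first class, but they stop helping at $\beta=2$ in the second.

As an illustration, take independent exponential claims with a positive safety loading, and the two frictions simulated in \cite{BC}. For $\alpha=0.05$, three reciprocal partners per firm are enough, since $3/(2\sqrt2)\approx1.061$. For $\alpha=0.5$, eight reciprocal partners are enough, whereas every family of $7$-regular graphs collapses. A Kautz network withstands $\alpha=0.5$ with only two reinsurers per firm.

By contrast, nearest-neighbour agreements on large tori of a fixed dimension $s$ collapse for every $\alpha>0$. There $\|Q^ke_j\|_\beta\ge a^k(2k+1)^{-s}$, so Proposition \ref{prop:collapse} applies.

\begin{thebibliography}{LMPU16}

\bibitem[BC25]{BC} G. Baker and A. Chatterjee. Minimal solutions to the Skorokhod reflection problem driven by jump processes and an application to reinsurance. arXiv:2512.24491.

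\bibitem[BHJ25]{BHJ} G. Baker, B. Hambly, and P. Jettkant. Particle systems and McKean--Vlasov dynamics with singular interaction through local times. arXiv:2503.08837.

\bibitem[BPS26]{BPS} A. Bou-Rabee, Y. Peres, and E. Sava-Huss. Divisible sandpiles via random walks in random scenery. arXiv:2604.13968.

\bibitem[CPW26]{CPW} L. T. Clarke, G. Pang, and R. Wu. An infinite-dimensional Skorokhod problem with a diagonalization approach. arXiv:2610.03541.

\bibitem[Fri08]{Fri} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem[G\'ac01]{Gac} P. G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103 (2001).

\bibitem[GPT23]{GPT} K. Golubeva, M. Pan, and O. Tamuz. Asymptotic R\'enyi entropies of random walks on groups. arXiv:2307.15827.

\bibitem[HR81]{HR} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.} 9 (1981).

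\bibitem[IB15]{IB} J. Ivanovs and O. Boxma. A bivariate risk model with mutual deficit coverage. \emph{Insurance Math. Econom.} 64 (2015). arXiv:1501.02927.

\bibitem[Jan04]{Jan} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24 (2004).

\bibitem[Kam19]{Kam} A. Kamber. $L^p$-expander graphs. \emph{Israel J. Math.} 234 (2019).

\bibitem[Kes59]{Kes} H. Kesten. Full Banach mean values on countable groups. \emph{Math. Scand.} 7 (1959).

\bibitem[LMPU16]{LMPU} L. Levine, M. Murugan, Y. Peres, and B. E. Ugurcan. The divisible sandpile at critical density. \emph{Ann. Henri Poincar\'e} 17 (2016). arXiv:1501.07258.

\bibitem[LP16]{LP} E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. \emph{Geom. Funct. Anal.} 26 (2016).

\bibitem[LPS88]{LPS} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8 (1988).

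\bibitem[Rei84]{Rei} M. I. Reiman. Open queueing networks in heavy traffic. \emph{Math. Oper. Res.} 9 (1984).

\bibitem[SSS95]{SSS} J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.} 8 (1995).

\bibitem[Woe00]{Woe} W. Woess. \emph{Random Walks on Infinite Graphs and Groups}. Cambridge University Press, 2000.

\end{thebibliography}

\end{document}
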